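\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Multi-Fidelity Quantile Links for Vector Responses:\\ Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile link lets abundant low-fidelity (LF) data stand in for scarce high-fidelity (HF) data, but it relies on the order of the real line. We extend it to responses in $\R^d$ and $K$ LF sources, assuming that the covariates act on all fidelities through one unknown diffeomorphism that varies continuously with them. For smooth positive LF noise densities, we give a necessary and sufficient condition for the LF laws to determine how responses move between covariate values. It always fails for $K<d$ and can hold for $K=d$. We then find the minimax rate for the HF conditional law in total variation, for $d\ge2$, H\"older smoothness $s\ge2$ on a cube, nondegenerate LF likelihood ratios, and $n_L\ge n_H$ LF observations with covariates common to the sources. Apart from the cost of learning the link, the data are worth $n_H$ HF observations if $K<d$ and $n_L$ if $K>d$. If $K=d$, they are worth $\max\{\sqrt{n_Hn_L},\,n_L^{\gamma/(\gamma+1)}\}$, where $\gamma=2s+p+d$ and $p$ is the covariate dimension. The geometric mean is attained by correcting an LF wrapper with HF data.
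\end{abstract}

\section{Introduction}

An expensive experiment usually returns several numbers at once, such as the energies of a few molecular states or the components of a velocity. Decisions depend on their joint distribution given the inputs. High-fidelity (HF) measurements are too few to estimate this distribution well, while cheap low-fidelity (LF) approximations are plentiful and often come in several versions.

For a scalar response and one LF source, Liu and Zhang \cite{LZ} proposed to transfer information through the quantile link
\begin{equation}\label{eq:scalar}
Q^H(\tau\mid x)=Q^L(u_\tau(x)\mid x).
\end{equation}
Their wrapper replaces each HF response by its LF rank $F^L(Y^H\mid X)$. Any increasing transformation that the covariates apply to both fidelities cancels, so the level $u_\tau$ can be much smoother in $x$ than the HF quantile. They bound the error of the resulting estimator. Among the directions they leave open are the use of several LF sources and a multivariate analogue of the wrapper.

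The difficulty with vectors is that a distribution no longer determines the map that generated it. Suppose $Y=a(x)+\Sigma(x)W$ at both fidelities, with standard Gaussian noise at the low one. The LF law is unchanged if $\Sigma(x)$ is multiplied on the right by a rotation depending on $x$, but the HF law generally changes. One can define multivariate ranks by a convention, such as optimal or triangular transport. The covariate effect then cancels only if the true mechanism respects that convention. We impose no convention and ask what the LF data determine. The answer depends on the number of sources, so the two open directions have to be treated together.

\subsection{Overview}

We keep the feature that makes \eqref{eq:scalar} useful, namely that the covariates act on every fidelity in the same way.

\begin{assumption}[Shared mechanism]\label{as:link}
There are domains $\mathcal W,\mathcal Y\subset\R^d$ and $C^1$ diffeomorphisms $T_x:\mathcal W\to\mathcal Y$, $x\in\mathcal X=[0,1]^p$, such that given $X=x$,
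\[
Y^k=T_x(W^k),\quad W^k\sim\mu_k\quad(k=1,\dots,K),
\qquad
Y^H=T_x(W^H),\quad W^H\sim\nu(x,\cdot).
\]
The maps $T_x(w)$ and $S(x,y):=T_x^{-1}(y)$ are jointly continuous in their arguments.
\end{assumption}

The mechanism $T$ and the noise densities $\mu_k,\nu$ are unknown. We call $\nu$ the \emph{link}, and say it is constant if it does not depend on $x$. For $d=K=1$ and $T_x=Q^L(\cdot\mid x)$, this is \eqref{eq:scalar}, with $u_\tau(x)$ the $\tau$-quantile of $\nu(x,\cdot)$.

Our first result, Theorem~\ref{thm:id}, concerns smooth positive LF noise densities. It says exactly when the LF laws determine the maps $T_x\circ T_{x'}^{-1}$ that carry responses from one covariate value to another. At least $d$ sources are needed, and suitable families of $d$ sources suffice. The corresponding wrapper consists of $d-1$ likelihood ratios and one rank, taken along the curves on which those ratios are constant. For $d=1$ only the rank remains.

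Our main result, Theorem~\ref{thm:main}, gives the minimax rate for the HF conditional law. Let $d\ge2$ and $n_L\ge n_H$. Suppose the model has smoothness $s\ge2$ on the unit cube, the link has smoothness $\beta\ge s$ in $x$, the LF sources share their covariates, and their likelihood ratios are nondegenerate (Assumption~\ref{as:reg}). With $\gamma=2s+p+d$, the rate in total variation is
\begin{equation}\label{eq:rate}
n_H^{-1/(2+d/s+p/\beta)}+N^{-s/\gamma},
\qquad
N=\begin{cases}
n_H,&K<d,\\[2pt]
\max\bigl\{\sqrt{n_Hn_L},\ n_L^{\gamma/(\gamma+1)}\bigr\},&K=d,\\[2pt]
n_L,&K>d.
\end{cases}
\end{equation}
The first term is the cost of learning the link. The second is the error one would incur with $N$ HF observations and no LF data.

The case $K=d$ has no scalar counterpart. Recovering the wrapper from LF data is then ill-posed and costs one extra dimension. HF data can supply the part that LF data resolve worst. In an intermediate range of sample sizes, this gives the effective sample size $\sqrt{n_Hn_L}$, and a rate faster than that of either direct HF estimation or LF estimation of the wrapper.

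Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:wrapper} defines the wrapper and states the theorems. Section~\ref{sec:correction} builds the optimal estimator for $K=d$, and Section~\ref{sec:discussion} lists limitations. Longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

Multi-fidelity modeling began with relations between mean responses \cite{KO}. The distributional link of \cite{LZ} is our starting point, and the idea of correcting a wrapper with HF data also comes from there. Conditional quantile matching \cite{ZWLH} combines several sources for a scalar response. Davis et al.\ \cite{DSMG} use LF samples to learn triangular transport maps. We allow an arbitrary diffeomorphism and study the limits of all procedures.

Assumption~\ref{as:link} has the same form as the changes-in-changes model \cite{AI}, with LF sources in the role of control groups. Torous, Gunsilius and Rigollet \cite{TGR} extend that model to vectors with one control group by assuming cyclical monotonicity. Theorem~\ref{thm:id} shows how additional control groups can replace such a restriction when the index $x$ varies continuously.

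Identifying a map from its action on several distributions is a well-studied problem. Taking density ratios to cancel the Jacobian is standard in simultaneous equations \cite{Matzkin} and nonlinear independent component analysis \cite{HM}. Measure-preserving maps are the known obstruction in domain translation \cite{SF}. Nasr-Esfahany, Alizadeh and Shah \cite[Theorem 5.3]{NAS} identify a bijective causal mechanism from $d+1$ noise laws under a determinant condition. In our notation, that condition says that the likelihood ratios have a derivative of rank $d$ everywhere. Botvinick-Greenhouse and Yang \cite{BY} show that more than $2d+1$ generic densities determine a diffeomorphism of a compact manifold. Their result needs no continuity in a parameter, which we use to exclude discrete symmetries. These are sufficient conditions at the population level. Theorem~\ref{thm:id} is an equivalence and covers $K=d$, and Theorem~\ref{thm:main} adds matching statistical bounds. Minimax theory for optimal transport maps \cite{HR} concerns a different problem, in which convexity identifies the map from one pair of laws.

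The proofs use local polynomial weights \cite{Stone}, a first-order bias correction of the kind used for density functionals \cite{BR}, minimum-distance selection \cite{Yatracos}, and Assouad's lemma \cite{Tsybakov}.

\section{The multivariate wrapper}\label{sec:wrapper}

We observe two independent i.i.d.\ samples,
\[
\mathcal D^H=\{(X_i^H,Y_i^H)\}_{i=1}^{n_H},
\qquad
\mathcal D^L=\{(X_j,Y_j^1,\dots,Y_j^K)\}_{j=1}^{n_L},
\]
where the LF responses are conditionally independent given $X_j$. With $J=|\det D_yS|$, the conditional densities are
\[
f^k(y\mid x)=\mu_k(S(x,y))\,J(x,y),
\qquad
f^H(y\mid x)=\nu(x,S(x,y))\,J(x,y).
\]
Define the pooled densities and likelihood ratios
\[
\bar\mu=\sum_{k}\mu_k,\quad \bar f=\sum_k f^k,
\qquad
\rho=\frac{(\mu_1,\dots,\mu_{K-1})}{\bar\mu},\quad
r=\frac{(f^1,\dots,f^{K-1})}{\bar f}.
\]
The Jacobian cancels in $r$, so $r(x,y)=\rho(S(x,y))$.

Except in Theorem~\ref{thm:id}, we work in the following class. The H\"older norm $\|\cdot\|_{C^s}$ is defined in Appendix~\ref{app:holder}.

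\begin{assumption}\label{as:reg}
Let $\mathcal W=\mathcal Y=[0,1]^d$, $d\ge2$, $p\ge1$, $s\ge2$, $\beta\in[s,\infty]$ and $m=\min\{K-1,d\}$. For a constant $B$:
\begin{enumerate}[label=(\roman*)]
\item $\|S\|_{C^s}\le B$, $\|J\|_{C^s}\le B$ and $J\ge1/B$ on $\mathcal X\times\mathcal Y$;
\item $\mu_k,\nu\ge1/B$, and the norms $\|\mu_k\|_{C^s}$, $\|\nu(x,\cdot)\|_{C^s}$ and $\|\nu(\cdot,w)\|_{C^\beta}$ are at most $B$ for all $k,x,w$, where $\beta=\infty$ means that the link is constant;
\item $\rho(w)$ depends only on $w_{1:m}$, and $\Lambda(\rho(w))=w_{1:m}$ for some $\Lambda:\R^{K-1}\to\R^m$ with $\|\Lambda\|_{C^s}\le B$;
\item the HF and LF covariates have densities with values in $[1/B,B]$.
\end{enumerate}
\end{assumption}

Part (iii) is the nondegeneracy condition, and is empty for $K=1$. It asks that the likelihood ratios carry as many coordinates as their number permits, with noise coordinates chosen to match. Neither $\rho$ nor $\Lambda$ is known. The two covariate densities may differ and need not be smooth.

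\subsection{Likelihood ratios and a rank}

If $K>d$, the wrapper is $R=r$. If $K=d$, the level sets of $r(x,\cdot)$ are curves. Orient them continuously in $(x,y)$ and define
\[
F(x,y)=\Prob\{Y\text{ precedes }y\text{ on its curve}\mid r(x,Y)=r(x,y)\},
\qquad Y\sim\bar f(\cdot\mid x)/K.
\]
The two possible orientations exchange $F$ and $1-F$. The wrapper is then $R=(r,F)$. In both cases $R$ is a functional of the LF conditional laws.

\begin{proposition}\label{prop:wrapper}
Under Assumptions~\ref{as:link} and \ref{as:reg} with $K\ge d$, there is an injective map $R_0$, not depending on $x$, such that $R(x,y)=R_0(S(x,y))$. In particular, $R(X,Y^H)$ is independent of $X$ when the link is constant.
\end{proposition}

\begin{proof}
For $K>d$ take $R_0=\rho$, which is injective by part (iii). For $K=d$ write $w=(v,w_d)$, so that $\rho=\rho(v)$, and put
\begin{equation}\label{eq:G}
\pi(v)=\int_0^1\bar\mu(v,z)\,dz,
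\qquad
G(w_d\mid v)=\frac1{\pi(v)}\int_0^{w_d}\bar\mu(v,z)\,dz .
\end{equation}
The level curves of $r(x,\cdot)$ are the images under $T_x$ of the segments $\{v\}\times[0,1]$. The pooled LF law is the image of $\bar\mu/K$, whose conditional CDF on such a segment is $G(\cdot\mid v)$. Up to orientation, therefore, $F=G(S_d\mid S_{1:d-1})$. Take $R_0(w)=(\rho(v),G(w_d\mid v))$. Finally, $R(X,Y^H)=R_0(W^H)$.
\end{proof}

\subsection{Why $d$ sources are needed}

The next theorem decides, for arbitrary smooth sources, whether the LF laws determine the transfer between covariate values.

\begin{theorem}\label{thm:id}
Let Assumption~\ref{as:link} hold with $\mathcal W,\mathcal Y$ open and $d,p\ge1$, and let $\mu_1,\dots,\mu_K$ be positive and $C^\infty$. Let $\Omega$ be the interior of the set where $D\rho$ has rank $d-1$. The following are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item Every model $(T',\mu_1',\dots,\mu_K')$ that satisfies Assumption~\ref{as:link} and has the same LF conditional laws satisfies $T'_x\circ(T'_{x'})^{-1}=T_x\circ T_{x'}^{-1}$ for all $x,x'$.
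\item The rank of $D\rho$ is at least $d-1$ on a dense set, and $\rho$ is not constant on any simple closed curve in $\Omega$.
\end{enumerate}
If they fail, there are two models with these LF laws and the same constant link whose HF laws agree at one covariate value and differ at another.
\end{theorem}

The rank of $D\rho$ is at most $K-1$, so (B) fails whenever $K<d$. It always holds when $d=1$, which explains why the scalar wrapper needs only one source. It holds when the rank is $d$ on a dense set, since $\Omega$ is then empty.

For $K=d$ the shape of the level curves matters. Gaussian sources $N(a_k,I)$ with affinely independent means satisfy (B), because the curves are parallel lines. In the plane, $N(0,I)$ and $N(0,\mathrm{diag}(2,1/2))$ satisfy (B), because the curves are hyperbolas and rays. The pair $N(0,I)$ and $N(0,2I)$ does not, because the curves are circles.

The threshold is already visible in ordinary quantile regression for one coordinate of the response. Let $q_\tau(x)$ be the conditional $\tau$-quantile of $Y^H_d$, where $\tau\in(0,1)$.

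\begin{proposition}\label{prop:quantile}
Let Assumptions~\ref{as:link} and \ref{as:reg} hold with a constant link, and suppose the LF conditional laws are known.
\begin{enumerate}[label=(\roman*)]
\item If $K\ge d$, then for every $x$ the points $Z_i=R(x,\cdot)^{-1}(R(X_i^H,Y_i^H))$ are i.i.d.\ with density $f^H(\cdot\mid x)$. The empirical $\tau$-quantile of their last coordinates estimates $q_\tau(x)$ with mean absolute error at most $Cn_H^{-1/2}$. For any score $\psi$, let $\hat c$ be the $\lceil\tau(n_H+1)\rceil$-th smallest of $\psi(Z_1),\dots,\psi(Z_{n_H}),+\infty$. Then $\{y:\psi(y)\le\hat c\}$ covers a new HF response at $x$ with probability at least $\tau$.
\item If $K<d$ and $B$ is large enough, every estimator has worst-case risk
\[
\E\int|\hat q_\tau(x)-q_\tau(x)|\,dx\ge c\,n_H^{-s/(2s+p)}.
\]
\end{enumerate}
\end{proposition}

\subsection{Minimax rates}

We now let the LF laws be unknown, and measure error by
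\[
\|\hat f-f^H\|_1=\int_{\mathcal X}\int_{\mathcal Y}|\hat f(y\mid x)-f^H(y\mid x)|\,dy\,dx .
\]
For a conditional density $\hat f$, half the inner integral is the largest error in the conditional probability of any region. The loss thus controls the conditional coverage error of all prediction regions and all quantiles derived from $\hat f$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $p,K\ge1$, $s\ge2$, $\beta\in[s,\infty]$ and a sufficiently large $B$. Let $\mathcal P$ be the class of models satisfying Assumptions~\ref{as:link} and \ref{as:reg}. Uniformly over $n_L\ge n_H\ge2$,
\[
\inf_{\hat f}\ \sup_{\mathcal P}\ \E\|\hat f-f^H\|_1\ \asymp\ \eps_H+N^{-s/\gamma},
\qquad \eps_H:=n_H^{-1/(2+d/s+p/\beta)},
\]
where $\gamma=2s+p+d$ and $N$ is given by \eqref{eq:rate}. The lower bound of order $N^{-s/\gamma}$ holds even if the link is constant and all noise densities are known. For $K<d$, it holds even if the LF conditional laws are known.
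\end{theorem}

Without LF data the minimax rate is $n_H^{-s/\gamma}$. With $K<d$ sources it stays the same. With $K>d$, an LF observation is worth as much as an HF one, apart from the cost $\eps_H$. For a constant link this cost is $n_H^{-s/(2s+d)}$, which does not involve the covariate dimension.

\begin{remark}\label{rem:gain}
Let $K=d$. LF data alone cannot estimate the rank $F$ in $L^1$ faster than $n_L^{-s/(\gamma+1)}$; see Appendix~\ref{app:lower}. Suppose the link is constant and
\[
n_H\ll n_L\ll n_H^{(\gamma+1)/(\gamma-1)} .
\]
The minimax rate is then $(n_Hn_L)^{-s/(2\gamma)}$, which is of smaller order than both $n_L^{-s/(\gamma+1)}$ and $n_H^{-s/\gamma}$.
\end{remark}

\section{Wrapper correction with exactly $d$ sources}\label{sec:correction}

Let $K=d$ and $V=S_{1:d-1}=\Lambda(r)$. By the proof of Proposition~\ref{prop:wrapper},
\begin{equation}\label{eq:factor}
f^H=\bar f\cdot g(x,V,F),
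\qquad
g(x,v,u):=\frac{\nu(x,v,G^{-1}(u\mid v))}{\bar\mu(v,G^{-1}(u\mid v))}.
\end{equation}
The densities and their ratios can be estimated in the usual way. The hard part is $F$. An error in $r$ displaces the level curves, and the mass between neighboring curves changes by the transverse \emph{derivative} of the displacement. This error then accumulates along each curve. We use two corrections: one removes the first-order effect of the error in $r$, and the other limits the accumulation.

Set
\[
h=N^{-1/\gamma},\qquad M=\bigl\lceil N^{1+1/\gamma}/n_L\bigr\rceil .
\]
Since $n_L^{\gamma/(\gamma+1)}\le N\le n_L$, we have $n_L^{-1/\gamma}\le h\le n_L^{-1/(\gamma+1)}$ and $M\le2/h$. Also
\begin{equation}\label{eq:balance}
\frac{1}{Mn_Lh^{p+d+1}}\le h^{2s},
\qquad
\frac{M-1}{n_Hh^{p+d-1}}\le h^{2s}.
\end{equation}
The first inequality follows from the definition of $M$. For the second, $M>1$ forces $N=\sqrt{n_Hn_L}$, and then $M-1\le N/(n_Lh)=n_Hh^{\gamma-1}$.

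\subsection{One-step estimation of rank increments}

From the first half of $\mathcal D^L$, choose a pilot model in $\mathcal P$ that fits the LF densities (Lemma~\ref{lem:pilot}). Tildes denote its components. The pilot need not be close to $S$, but its last coordinate $t(x,y):=\tilde S_d(x,y)$ is monotone along the true level curves (Lemma~\ref{lem:geometry}). Orient the curves so that it increases. Let $u(x,v,z)$ be the rank at which the curve $\{V(x,\cdot)=v\}$ crosses the surface $\{t(x,\cdot)=z\}$.

Cut $\mathcal X\times\mathcal Y$ into $M$ slabs $\{l/M\le t<(l+1)/M\}$, with the last one closed. On slab $l$ write
\begin{equation}\label{eq:split}
F(x,y)=u_l(x,V(x,y))+\Delta(x,y),
\qquad u_l(x,v):=u(x,v,l/M),\quad u_0=0 .
\end{equation}
We estimate the increment $\Delta$ from the second half of $\mathcal D^L$.

Fix $(x,y)$ in slab $l$ and let $I=[l/M,t(x,y)]$. Let $\omega_j(x)$ be local polynomial weights at scale $h$. Let $\varphi$ be a kernel on $\R^{d-1}$ of bandwidth of order $h$ that reproduces polynomials at $\tilde r(x,y)$. Both are specified in the appendix. With $e_1,\dots,e_{d-1}$ the unit vectors and $e_d=0$, define
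\begin{align*}
\psi_k(a)&=\varphi(a)+\nabla\varphi(a)\cdot(e_k-a),\\
U(\chi)&=\sum_j\omega_j(x)\sum_{k=1}^d\chi\bigl(t(X_j,Y_j^k)\bigr)\,\psi_k\bigl(\tilde r(X_j,Y_j^k)\bigr).
\end{align*}
Write $[\cdot]$ for coordinatewise truncation to $[0,1]$. The estimator is
\begin{equation}\label{eq:Delta}
\hat\Delta(x,y)=\bigl[U(\one_I)/U(1)\bigr],
\end{equation}
with $\hat\Delta=0$ if $U(1)\le0$. The gradient term in $\psi_k$ gives the identity
\begin{equation}\label{eq:orth}
\sum_kf^k\,\psi_k(\tilde r)=\bar f\,\{\varphi(\tilde r)+\nabla\varphi(\tilde r)\cdot(r-\tilde r)\}.
\end{equation}
The right side is $\bar f\varphi(r)$ to second order. In expectation, $U$ therefore weighs a tube around the true curve, although it is computed from the estimated one.

\begin{proposition}\label{prop:increment}
Let $K=d$ and let $n_L$ be large. Condition on the first half of $\mathcal D^L$ and on the LF covariates. Outside an event of probability $O(1/n_L)$, for all $(x,y)$,
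\[
\E|\hat\Delta(x,y)-\Delta(x,y)|\le C\{h^s+|\tilde r(x,y)-r(x,y)|\}.
\]
\end{proposition}

\subsection{Learning the slab levels from HF data}

It remains to estimate $g$, $\Lambda$ and the levels $u_1,\dots,u_{M-1}$. Each $u_l$ is a function of $p+d-1$ variables, one fewer than the HF density. Algorithm~\ref{alg} learns all of these from $\mathcal D^H$.

\begin{algorithm}[h]
\caption{Corrected wrapper for $K=d$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item Fit the pilot on the first half of $\mathcal D^L$.
\item Compute $\hat\Delta$ in \eqref{eq:Delta} on the second half.
\item Let $g'$ and $\Lambda'$ range over $\eps_H$-nets, and $u_1',\dots,u'_{M-1}$ over $h^s$-nets, of their H\"older balls. Put $u_0'=0$ and $V'=[\Lambda'(\tilde r)]$. Form the candidates that equal
\[
\Bigl(\sum_k\tilde f^k\Bigr)\,g'\bigl(x,V',[u_l'(x,V')+\hat\Delta]\bigr)\qquad\text{on slab }l.
\]
\item Select a candidate on $\mathcal D^H$ by the rule in Lemma~\ref{lem:select}.
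\end{enumerate}
\end{algorithm}

The two quantities in \eqref{eq:balance} are the variance of $\hat\Delta$ and the squared cost of learning the slab levels. Thinner slabs reduce the first and increase the second. Their product is of order $(n_Hn_L)^{-1}h^{-2(p+d)}$ for any $M\ge2$, which is the origin of the geometric mean. When $M=1$, the LF data supply the whole rank $F$.

\section{Discussion}\label{sec:discussion}

With a smooth shared mechanism and no further structure, a wrapper that works for every link needs as many sources as the response has coordinates. For very high-dimensional outputs such as images, one must therefore restrict the mechanism or the link. One useful restriction is $\nu=\bar\mu\,\Gamma(\rho)$ for a function $\Gamma$. It gives $f^H=\bar f\,\Gamma(r)$ for any $K$ and $d$, and includes mixtures and weighted geometric means of the LF laws.

Theorem~\ref{thm:main} has several limitations. Its estimators search over nets and use the smoothness parameters, so they establish what is statistically possible and are not practical algorithms. Assumption~\ref{as:reg}(iii) is a global condition, stronger than condition (B) of Theorem~\ref{thm:id}. The bias calculation uses $s\ge2$ and covariates common to the LF sources, and we do not know the rate without these. Finally, the theorem concerns the whole conditional law. The sharp dependence on $n_L$ for a single quantile remains open.

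\appendix
\section{Technical proofs}

\subsection{H\"older classes and conventions}\label{app:holder}

The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of all derivatives of order at most $\lceil s\rceil-1$ and the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Since $s\ge2$, a bounded $C^s$ norm gives Lipschitz first derivatives. Products and compositions preserve bounds on this norm. So do reciprocals of functions bounded below, inverses of diffeomorphisms of a cube with Jacobian bounded below, and extension from a cube to the whole space. Constants $c,C$ depend only on $(p,d,K,s,\beta,B)$, and on $\tau$ in Proposition~\ref{prop:quantile}.

Nets are taken in the sup norm, with centers in the set being covered. A $C^s$ ball on $[0,1]^k$ has an $\eps$-net of log-cardinality at most $C\eps^{-k/s}$ \cite{KT}. Let $\mathcal G$ be the set of functions $g$ on $\mathcal X\times[0,1]^d$ with $\|g(x,\cdot)\|_{C^s}\le C$ and $\|g(\cdot,z)\|_{C^\beta}\le C$ for all $x,z$. It has an $\eps$-net of log-cardinality at most $C\eps^{-d/s-p/\beta}$, by the anisotropic version of the same bound \cite{Birge}. At $\eps=\eps_H$ this equals $Cn_H\eps_H^2$. The function $g$ in \eqref{eq:factor} and the function $\nu/\bar\mu$ belong to $\mathcal G$.

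\subsection{Proof of Theorem~\ref{thm:id}}

Call a $C^1$ diffeomorphism of $\mathcal W$ a \emph{symmetry} if it preserves every $\mu_k$. By the change of variables formula, a symmetry $\phi$ satisfies $\rho\circ\phi=\rho$.

\emph{Step 1: (A) holds if and only if every continuous path of symmetries starting at the identity is constant.}
If $T'$ gives the same LF laws as $T$, then
\[
\phi_x=T_x^{-1}\circ T_x'\circ(T'_{x'})^{-1}\circ T_{x'}
\]
is a symmetry. It is continuous in $x$ and is the identity at $x=x'$. If all paths are constant, then $\phi_x$ is the identity for all $x$, which is (A).

Conversely, let $(\phi_t)_{t\in[0,1]}$ be a nonconstant path from the identity. The mechanism $T_x'=T_x\circ\phi_{x_1}$ has the same LF laws and violates (A). Choose a constant link that some $\phi_t$ does not preserve. The HF laws under $T$ and $T'$ then agree where $x_1=0$ and differ where $x_1=t$. This proves the last assertion of the theorem.

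\emph{Step 2: (B) implies that paths are constant.}
Let $\Omega_d$ be the open set where $D\rho$ has rank $d$. The union $\Omega_d\cup\Omega$ is dense. Indeed, an open set that misses $\Omega_d$ contains a point of rank $d-1$, and the rank cannot drop near that point.

A point $w\in\Omega_d$ is isolated in its level set. The path $t\mapsto\phi_t(w)$ stays in that level set, so it is constant.

The set $\Omega$ is invariant under symmetries, by the chain rule. By the constant rank theorem, the level sets of $\rho$ in $\Omega$ are embedded one-dimensional manifolds. By (B), each component $\Gamma$ is homeomorphic to an open interval. By continuity in $t$, every $\phi_t$ maps $\Gamma$ into itself and is increasing on it. Fix $t$. Since $\phi_t$ preserves the finite measure $\bar\mu$, Poincar\'e's recurrence theorem shows that almost every $w\in\Omega$ is a subsequential limit of its iterates under $\phi_t$. These iterates are monotone in the embedded arc through $w$, so $\phi_t(w)=w$. Thus $\phi_t$ is the identity on a dense set, and hence everywhere.

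\emph{Step 3: if (B) fails, there is a nonconstant path.}
It suffices to find a nonzero, smooth, compactly supported vector field $\xi$ with $\operatorname{div}(\bar\mu\xi)=0$ and $D\rho\,\xi=0$. Then $\operatorname{div}(\mu_k\xi)=0$ for every $k$, and the flow of $\xi$ consists of symmetries. For smooth functions $z_1,\dots,z_{d-1}$, the cross product $\nabla z_1\times\dots\times\nabla z_{d-1}$ is divergence free and orthogonal to each $\nabla z_i$.

Suppose the rank is at most $d-2$ on an open set. On a smaller open set it is constant, and there are smooth coordinates $z$ in which $\rho$ depends only on $z_1,\dots,z_{d-2}$. For a nonzero bump function $\psi$ supported there, take
\[
\bar\mu\xi=\nabla z_1\times\dots\times\nabla z_{d-2}\times\nabla\psi .
\]

Suppose instead that $\rho$ is constant on a simple closed curve $\Gamma\subset\Omega$. By the constant rank theorem, the range of $D\rho$ is locally constant along $\Gamma$, hence constant. So there is a linear map $\Pi$ into $\R^{d-1}$ such that $z=\Pi\rho$ is a submersion near $\Gamma$, with $\ker Dz=\ker D\rho$. Let $z_0$ be its value on $\Gamma$. Since $\Gamma$ is a compact component of $\{z=z_0\}$, it has a relatively compact neighborhood $O$ on whose closure $z$ is a submersion and on whose boundary $z\ne z_0$. Choose a bump function $\psi$ with $\psi(z_0)=1$ that vanishes near $z(\partial O)$. Take
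\[
\bar\mu\xi=\psi(z)\,\nabla z_1\times\dots\times\nabla z_{d-1}
\]
on $O$, and $\xi=0$ elsewhere. \qed

\subsection{The pilot and the selection rule}

Put $b=n_L^{-1/\gamma}$. For a scale $h\ge b$, partition $\mathcal X$ into equal cubes with side of order $h$. Given half of the LF sample, let $\omega_j(x)$ be the weights of the least-squares polynomial fit of degree $\lceil s\rceil$ on the cube containing $x$, or zero if the fit is not unique. Each cube has expected count at least $cn_Lh^p\ge cn_L^{(2s+d)/\gamma}$, and its rescaled population Gram matrix has eigenvalues bounded above and below by Assumption~\ref{as:reg}(iv). Bernstein's inequality for the entries of these matrices gives the following, with probability $1-O(1/n_L)$ and for all $x$. The weights vanish outside the cube of $x$, reproduce polynomials of degree $\lceil s\rceil$, and satisfy
\begin{equation}\label{eq:weights}
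\max_j|\omega_j(x)|\le\frac{C}{n_Lh^p},\qquad\sum_j|\omega_j(x)|\le C .
\end{equation}

\begin{lemma}\label{lem:pilot}
From half of the LF sample one can select a model in $\mathcal P$ whose LF densities satisfy, with probability $1-O(1/n_L)$,
\[
\max_k\|\tilde f^k-f^k\|_1\le Cb^s,
\qquad
\max_k\|\tilde f^k-f^k\|_\infty\le C\delta,\qquad\delta:=b^s\log n_L .
\]
The same bounds hold for $\tilde r-r$.
\end{lemma}

\begin{proof}
Use the weights at scale $b$, and condition on covariates for which they have the properties above. Let $P_b(y,y')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree $\lceil s\rceil$ on a grid of side of order $b$ in $\mathcal Y$. Put
\[
\check f^k(y\mid x)=\sum_j\omega_j(x)P_b(y,Y_j^k).
\]
Since $\|f^k\|_{C^s}\le C$, the bias is at most $Cb^s$ everywhere. At each point, the centered estimator is a sum of independent terms bounded by $C/(n_Lb^{p+d})=Cb^{2s}$, with total variance at most $Cb^{2s}$.

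The centered estimator is a polynomial of bounded degree on each of $O(b^{-p-d})$ cells. Bernstein's inequality at a bounded number of interpolation nodes per cell bounds its sup norm by $C\delta$. Its $L^1$ norm has mean at most $Cb^s$ and changes by at most $C/n_L$ when one response changes. By the bounded-difference inequality, this norm exceeds its mean by $b^s$ with probability at most $\exp(-cb^{-p-d})$.

From a countable dense subset of $\mathcal P$, choose a model that minimizes
\[
\max_k\bigl\{\|\tilde f^k-\check f^k\|_1+\|\tilde f^k-\check f^k\|_\infty/\log n_L\bigr\}
\]
to within $b^s$. The triangle inequality gives the two bounds. They pass to $r$ because all densities are bounded above and below.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\mathcal F$ be a finite set of functions bounded by $C$ and independent of $\mathcal D^H$. There is a rule $\hat f\in\mathcal F$ such that, conditionally on $\mathcal F$,
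\[
\E\|\hat f-f^H\|_1\le C\min_{f\in\mathcal F}\|f-f^H\|_1+C\sqrt{\log(2|\mathcal F|)/n_H}.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^1$ norm and pairing for the product of the HF covariate law and Lebesgue measure on $\mathcal Y$. This norm is equivalent to $\|\cdot\|_1$. For $\sigma=\operatorname{sign}(f'-f'')$ with $f',f''\in\mathcal F$, let
\[
Z(\sigma,f)=\frac1{n_H}\sum_i\Bigl\{\sigma(X_i^H,Y_i^H)-\int\sigma(X_i^H,y)f(y\mid X_i^H)\,dy\Bigr\}.
\]
Its mean is $\langle\sigma,f^H-f\rangle$. Let $\zeta$ be the largest deviation from the mean over all pairs $(\sigma,f)$. Hoeffding's inequality gives $\E\zeta\le C\sqrt{\log(2|\mathcal F|)/n_H}$.

Choose $\hat f$ to minimize $\max_\sigma|Z(\sigma,f)|$. For any $f\in\mathcal F$, taking $\sigma=\operatorname{sign}(\hat f-f)$ gives
\[
\|\hat f-f\|\le|Z(\sigma,\hat f)|+|Z(\sigma,f)|+2\zeta\le2\|f-f^H\|+4\zeta.
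\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:increment}}

Let $K=d$. Work on the event where Lemma~\ref{lem:pilot} holds and the second-half weights have the properties listed above. Since $b\le h\le n_L^{-1/(\gamma+1)}$ and $s\ge2$, we have $\delta=o(h)$. Assumption~\ref{as:reg}(iii) makes $\rho$ a bi-Lipschitz map of $[0,1]^{d-1}$ onto a set $\mathcal A$, with $|\det D\rho|\ge c$. The same is true of $\tilde\rho$.

\begin{lemma}\label{lem:geometry}
Put $\theta(x,w)=t(x,T_x(w))$. For large $n_L$, after replacing $w_d$ by $1-w_d$ if necessary,
\[
\partial_{w_d}\theta\ge c,\qquad\theta(x,v,0)=0,\qquad\theta(x,v,1)=1 .
\]
The function $u$ is well defined, and $\|u\|_{C^s}\le C$.
\end{lemma}

\begin{proof}
The difference $r-\tilde r$ is $O(\delta)$ and has Lipschitz first derivatives, so those derivatives are $O(\delta^{1/2})$. Also $|\det D_y(\tilde r,t)|=|\det D\tilde\rho|\,\tilde J\ge c$. Hence
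\[
|\det D\rho|\,|\partial_{w_d}\theta|\,J=|\det D_y(r,t)|\ge c/2 .
\]
So $|\partial_{w_d}\theta|$ is bounded below, and its sign is constant by connectedness. Reflecting $w_d$ changes neither the observable laws nor the bounds in Assumption~\ref{as:reg}.

The map $\tilde S(x,\cdot)\circ T_x$ is a $C^1$ diffeomorphism of the closed cube, so it permutes the facets. Thus $\{\theta(x,\cdot)=0\}$ is a facet. As $\theta\ge0$ is strictly increasing in $w_d$, this facet lies in $\{w_d=0\}$ and so equals it. The same argument applies to $\{\theta(x,\cdot)=1\}$.

It follows that $(x,v,w_d)\mapsto(x,v,\theta)$ is a diffeomorphism of a cube, with inverse bounded in $C^s$. Composing the last coordinate of the inverse with $G(\cdot\mid v)$ gives $u$.
\end{proof}

Fix $(x,y)$ and write $a_0=r(x,y)$, $\tilde a=\tilde r(x,y)$ and $\Delta=\Delta(x,y)$. Since $u$ is Lipschitz, $0\le\Delta\le C/M$.

\emph{Step 1: the kernel.}
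We need a kernel supported in the unknown set $\mathcal A$. Let $v_1$ be the point of $[h,1-h]^{d-1}$ nearest to $\tilde S_{1:d-1}(x,y)$, and put $a_1=\tilde\rho(v_1)$. Then $|a_1-\tilde a|\le Ch$.

On the ball $|v-v_1|\le h$, the map $\tilde\rho$ is injective and so has degree $\pm1$ at $a_1$. On the boundary sphere it stays at distance at least $2c_1h$ from $a_1$, for a constant $c_1$. The continuous map $v\mapsto r(x,\tilde T_x(v,0))$ takes values in $\mathcal A$ and differs from $\tilde\rho$ by $O(\delta)=o(h)$. By homotopy invariance of the degree, its image contains the ball of radius $c_1h$ about $a_1$.

Take for $\varphi$ a fixed nonnegative smooth bump rescaled to this ball, multiplied by the polynomial that makes
\[
\int\varphi(a)P(a)\,da=P(\tilde a)\qquad\text{for all polynomials $P$ of degree at most }\lceil s\rceil.
\]
The rescaled moment equations have a fixed positive definite matrix and a bounded right side. Hence $\|D^i\varphi\|_\infty\le Ch^{-(d-1)-i}$ for $i\le2$. The kernel depends only on the pilot and on $(x,y)$.

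\emph{Step 2: the second-order remainder.}
Let $\chi=\one_I-\Delta$, so that $U(\chi)=U(\one_I)-\Delta U(1)$. For a covariate value $x'$, define the tube
\[
\mathcal T=\{y':|r(x',y')-a_0|\le Ch\},
\]
with $C$ large enough that $\varphi(r)$ and all $\psi_k(\tilde r)$ vanish outside it. In noise coordinates, $\mathcal T$ confines $v$ to a set of volume $O(h^{d-1})$. By Lemma~\ref{lem:geometry}, the condition $t\in I$ confines $w_d$ to an interval of length $O(1/M)$. Therefore
\begin{equation}\label{eq:tube}
\int_{\mathcal T}\bar f\,dy'\le Ch^{d-1},
\qquad
\int_{\mathcal T}|\chi(t)|\,\bar f\,dy'\le Ch^{d-1}/M .
\end{equation}
By \eqref{eq:orth} and Taylor's theorem,
\[
\sum_kf^k\psi_k(\tilde r)=\bar f\,\{\varphi(r)+O(\delta^2h^{-d-1})\one_{\mathcal T}\}.
\]
Together with \eqref{eq:weights} and \eqref{eq:tube}, this gives
\begin{equation}\label{eq:mean}
\E U(\chi)=\sum_j\omega_j(x)\int\chi(t)\,\varphi(r)\,\bar f\,dy'\Big|_{x'=X_j}+O\Bigl(\frac{\delta^2}{Mh^2}\Bigr).
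\end{equation}
The first inequality in \eqref{eq:balance} says that $b^\gamma\le Mh^{\gamma+1}$. So $b^{2s}\le h^{2s}(Mh)^{2s/\gamma}$. Since $2s/\gamma\le1$ and $s\ge2$,
\[
\frac{\delta^2}{Mh^2}\le h^{2s-2}\,h^{2s/\gamma}\log^2n_L\le Ch^s .
\]

\emph{Step 3: the smoothing bias.}
Put
\[
\kappa(x',a)=u\bigl(x',\Lambda(a),t(x,y)\bigr)-u\bigl(x',\Lambda(a),l/M\bigr)-\Delta,
\qquad
\pi^*(a)=\pi(\Lambda(a))\,|\det D\Lambda(a)|,
\]
with $\pi$ as in \eqref{eq:G}. Change variables from $y'$ to $w$, integrate over $w_d$, and set $a=\rho(v)$. Since $\varphi$ is supported in $\mathcal A$, the integral in \eqref{eq:mean} becomes
\[
\int\varphi(a)\,\pi^*(a)\,\kappa(x',a)\,da .
\]
The determinant has constant sign on $\mathcal A$, so $\pi^*$ extends to a function bounded in $C^{s-1}$. The function $\kappa$ extends to one bounded in $C^s$, and $\kappa(x,a_0)=0$.

Within distance $O(h)$ of $(x,a_0)$, the Taylor remainder of $\pi^*$ is $O(h^{s-1})$, and it is multiplied by $\kappa=O(h)$. Hence $\pi^*\kappa=P+O(h^s)$ there, where $P$ is a polynomial of degree at most $\lceil s\rceil$ with bounded coefficients and $P(x,a_0)=0$. The weights and the kernel reproduce $P(x,\tilde a)=O(|\tilde a-a_0|)$, and both have bounded total mass. Thus
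\[
|\E U(\chi)|\le C(h^s+|\tilde a-a_0|).
\]

\emph{Step 4: the variance and the denominator.}
We have $|\psi_k|\le Ch^{-d}$ and $|\chi|\le1$. By \eqref{eq:weights}, \eqref{eq:tube} and \eqref{eq:balance},
\[
\Var U(\chi)\le\frac{C}{n_Lh^p}\cdot h^{-2d}\cdot\frac{h^{d-1}}{M}\le Ch^{2s}.
\]
The same calculations with $1$ in place of $\chi$ give
\[
\E U(1)=\pi^*(a_0)+O(h+\delta^2/h^2)\ge c,
\qquad
\Var U(1)\le CMh^{2s}\le Ch^{2s-1}.
\]
By Chebyshev's inequality, $U(1)\ge c/2$ except with probability $Ch^{2s-1}\le Ch^s$. When this holds, $|\hat\Delta-\Delta|\le C|U(\chi)|$. Otherwise $|\hat\Delta-\Delta|\le1$. Taking expectations proves the proposition. \qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}

All candidates below are bounded, so events of probability $O(1/n_L)$ contribute $O(1/n_L)$ to the risk. This is at most of order $N^{-s/\gamma}$. Bounded $n_L$ is covered by enlarging the constant.

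\emph{Case $K<d$.}
Let $\eps=n_H^{-s/\gamma}$. Use the candidates $\nu'(x,S'(x,y))J'(x,y)$, where $\nu'$, $S'$ and $J'$ range over $\eps$-nets of their classes. One candidate is within $C\eps$ of $f^H$. Since $\beta\ge s$, we have $\log|\mathcal F|\le C\eps^{-(p+d)/s}=Cn_H\eps^2$. Lemma~\ref{lem:select} gives risk $C\eps$. This estimator uses no LF data and works for every $K$.

\emph{Case $K>d$.}
Here $f^H=\bar f\cdot(\nu/\bar\mu)(x,S)$ and $S=\Lambda(r)$. The map $\Lambda_*=\Lambda\circ\tilde\rho$ is a function of $d$ variables with bounded $C^s$ norm. By Lemma~\ref{lem:pilot},
\[
\|\Lambda_*(\tilde S)-S\|_1=\|\Lambda(\tilde r)-\Lambda(r)\|_1\le Cb^s .
\]
Use the candidates $(\sum_k\tilde f^k)\,g'(x,[\Lambda'(\tilde S)])$. Here $g'$ ranges over an $\eps_H$-net of $\mathcal G$, and $\Lambda'$ over an $\eps_H$-net of a $C^s$ ball on $[0,1]^d$. The best candidate has error at most $C(\eps_H+b^s)$, and $\log|\mathcal F|\le Cn_H\eps_H^2$. Lemma~\ref{lem:select} gives risk $C(\eps_H+n_L^{-s/\gamma})$.

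\emph{Case $K=d$.}
Use Algorithm~\ref{alg}, with $g'$ from a net of $\mathcal G$, $\Lambda'$ from a net of a $C^s$ ball on $[0,1]^{d-1}$, and each $u_l'$ from a net of a $C^s$ ball on $[0,1]^{p+d-1}$. By Lemma~\ref{lem:geometry}, the true levels $u_l$ lie in such a ball. Consider the candidate formed from the net points nearest to $g$, $\Lambda$ and the $u_l$. All these functions are Lipschitz in their response arguments. By \eqref{eq:factor} and \eqref{eq:split}, the pointwise error of this candidate is at most
\[
C\Bigl\{\eps_H+h^s+\sum_k|\tilde f^k-f^k|+|\hat\Delta-\Delta|\Bigr\}.
\]
By Lemma~\ref{lem:pilot}, Proposition~\ref{prop:increment} and $b\le h$, its expected $L^1$ error is at most $C(\eps_H+h^s)$. By \eqref{eq:balance},
\[
\log|\mathcal F|\le Cn_H\eps_H^2+C(M-1)h^{-(p+d-1)}\le Cn_H(\eps_H^2+h^{2s}).
\]
Lemma~\ref{lem:select} gives risk $C(\eps_H+h^s)$, and $h^s=N^{-s/\gamma}$.

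In each case, taking the positive part and normalizing at every $x$ yields a conditional density and at most doubles the error. \qed

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

We use Assouad's lemma in the following form \cite[Theorem 2.12]{Tsybakov}. Suppose models are indexed by one bit for each of several disjoint boxes, and the target on a box depends only on its bit. Suppose also that flipping a bit changes the target by at least $\varrho$ in $L^1$, while the Kullback--Leibler divergence between the two laws of the data is at most $1$. Then the minimax $L^1$ risk is at least $c\varrho$ times the number of boxes.

Take uniform covariates and the noise densities
\[
\mu_k=1+\frac{w_k-1/2}{K}\ \ (k\le m),
\qquad
\mu_k=1\ \ (m<k<K),
\qquad
\mu_K=K-\sum_{k<K}\mu_k,
\]
with the constant link $\nu=1/2+w_d$. All are at least $1/2$. Since $\bar\mu=K$, Assumption~\ref{as:reg}(iii) holds with $\Lambda$ affine near the range of $\rho$.

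\emph{Step 1: volume-preserving perturbations.}
Fix a nonzero $\Psi\in C_c^\infty((0,1)^{p+d})$, with arguments $(\xi,\zeta)\in[0,1]^p\times[0,1]^d$. For each $\xi$, let $\Phi^\eta_\xi$ be the time-$\eta$ flow of the divergence-free field
\[
\bigl(0,\dots,0,\ \partial_{\zeta_d}\Psi,\ -\partial_{\zeta_{d-1}}\Psi\bigr).
\]
It preserves volume and is the identity near the boundary. For $\eta\le1$, the displacement $\Phi^\eta_\xi(\zeta)-\zeta$ and its derivatives in $(\xi,\zeta)$ up to order $\lceil s\rceil$ are $O(\eta)$. The displacement equals $\eta$ times the field, up to $O(\eta^2)$.

Let $1/h$ and $1/\lambda$ be integers with $h\le\lambda\le1$. Divide $\mathcal X\times\mathcal Y$ into boxes with side $\lambda$ in the direction $y_d$ and side $h$ in all other directions. On a box with bit $0$, set $S(x,y)=y$. On a box with bit $1$, let $S$ be $\Phi^\eta$ conjugated by the coordinatewise affine map from the unit cube to the box, with
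\[
\eta=c_0h^s/\lambda
\]
and $c_0$ small. Conjugation preserves volume, so $J\equiv1$. Only the last two coordinates move, and
\begin{equation}\label{eq:displacement}
|S_{d-1}-y_{d-1}|\le Cc_0h^s\cdot\frac h\lambda,
\qquad
|S_d-y_d|\le Cc_0h^s .
\end{equation}
Each derivative costs at most a factor $1/h$, so $\|S-y\|_{C^s}\le Cc_0$. All these models belong to $\mathcal P$ when $B$ is large.

\emph{Step 2: separation and divergence.}
We have $f^H=1/2+S_d$. Since $\partial_{\zeta_{d-1}}\Psi\not\equiv0$, flipping a bit changes $f^H$ in $L^1$ by at least $cc_0h^s$ times the volume $h^{p+d-1}\lambda$ of a box.

The LF densities $f^k=\mu_k(S)$ depend only on $S_{1:m}$. By \eqref{eq:displacement}, they change by at most $Cc_0h^s\vartheta$, where
\[
\vartheta=0\quad(K<d),
\qquad
\vartheta=h/\lambda\quad(K=d),
\qquad
\vartheta=1\quad(K>d).
\]
Bounding Kullback--Leibler by chi-squared divergence, neighboring models are at divergence at most
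\begin{equation}\label{eq:KL}
Cc_0^2\,h^{\gamma-1}\lambda\,(n_H+\vartheta^2n_L).
\end{equation}

\emph{Step 3: the shape of the boxes.}
Take $1/h=\lceil N^{1/\gamma}\rceil$. If $K\ne d$, take $\lambda=h$. Then \eqref{eq:KL} is at most $Cc_0^2$.

If $K=d$, take $1/\lambda=\lceil N^{1+1/\gamma}/n_L\rceil$, which is at most $1/h$ because $N\le n_L$. Since $N^{1+1/\gamma}\ge n_L$ and $N^2\ge n_Hn_L$,
\[
h^{\gamma-1}\lambda\,n_H\le\frac{n_Hn_L}{N^2}\le1,
\qquad
h^{\gamma+1}\lambda^{-1}n_L\le2 .
\]
Again \eqref{eq:KL} is at most $Cc_0^2$. For small $c_0$, Assouad's lemma gives risk at least $ch^s\ge c'N^{-s/\gamma}$.

The noise densities are the same in all these models, and for $K<d$ so are the LF conditional laws. This proves the additional assertions of the theorem. Dropping the LF term from \eqref{eq:KL} and taking $\lambda=h$ gives the rate $n_H^{-s/\gamma}$ without LF data. For $K=d$ these models have $F=S_d$. Dropping the HF term and taking $\lambda=1$ gives the bound $n_L^{-s/(\gamma+1)}$ in Remark~\ref{rem:gain}.

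\emph{Step 4: the cost of the link.}
Keep the $\mu_k$ and set $S(x,y)=y$. Divide $\mathcal X\times\mathcal W$ into boxes with sides of order $\eps_H^{1/\beta}$ in $x$ and $\eps_H^{1/s}$ in $w$. On a box with bit $0$, let $\nu=1$. On a box with bit $1$, let $\nu$ be $1$ plus $c_0\eps_H$ times a rescaled smooth bump whose integral over $w$ is zero. When $\beta=\infty$, the bump does not depend on $x$.

These links satisfy Assumption~\ref{as:reg}(ii) and leave the LF laws unchanged. Neighboring models are at divergence at most $Cc_0^2n_H\eps_H^{2+d/s+p/\beta}=Cc_0^2$. Assouad's lemma gives risk at least $c\eps_H$. Combining this with Step 3 completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:quantile}}

(i) By Proposition~\ref{prop:wrapper}, $Z_i=T_x(W_i^H)$, and the $W_i^H$ are i.i.d.\ with density $\nu$. The last coordinate of $Z_i$ has density at least $B^{-2}$ on $[0,1]$. The Dvoretzky--Kiefer--Wolfowitz inequality then gives the error bound. A new HF response at $x$ is exchangeable with the $Z_i$, which gives the coverage bound.

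(ii) Use the $\mu_k$ and the flow of Appendix~\ref{app:lower}, now with $\nu=1/2+w_{d-1}$. Choose $\Psi\ge0$ not identically zero on $\{\zeta_d=\tau\}$. Divide only $\mathcal X$ into cubes, of side $h$. On a cube with bit $1$, set $S(x,\cdot)=\Phi^\eta_\xi$, where $\xi$ is the rescaled position of $x$ and $\eta=c_0h^s$. On the other cubes set $S(x,y)=y$. These models belong to $\mathcal P$ for small $c_0$, and they have the same LF laws because $m\le d-2$.

On a cube with bit $0$ we have $q_\tau=\tau$. On a cube with bit $1$,
\[
f^H=\nu+\eta\,\partial_{\zeta_d}\Psi(\xi,y)+O(\eta^2),
\]
and so
\[
\Prob(Y_d^H\le\tau\mid X=x)-\tau=\eta\int\Psi(\xi,y_{1:d-1},\tau)\,dy_{1:d-1}+O(\eta^2).
\]
The density of $Y_d^H$ is at most $3/2$. Flipping a bit therefore changes $q_\tau$ by at least $c\eta h^p$ in $L^1$, at divergence at most $Cn_H\eta^2h^p$. Take $1/h=\lceil n_H^{1/(2s+p)}\rceil$ and apply Assouad's lemma. \qed

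\end{document}
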